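# Learning Gaussian Network Models from a Bounded Number of Samples: Exact Thresholds and Extremal Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of learning a Gaussian graphical model from a fixed number of samples is considered. The model is the Gaussian free field of an unknown weighted graph, with no restriction on its loops, degrees or weight ratios. Neighboring variables are assumed to be close, and the graph is assumed to have dimension at most $D$ in the effective resistance metric. It is shown that, as the graph becomes finer, the entire covariance matrix can be estimated with vanishing entrywise error if and only if the number of samples is at least $4D$. This number depends neither on the number of variables nor on the accuracy required. The converse already holds for trees. Thus trees are hardest structures in every dimension, and loops cost no additional samples. It is also shown that a single sample suffices when the edge weights are known up to a bounded factor.

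## I. Introduction

Graphical models are used to describe many variables when few samples are available. A basic question is which features of the graph determine the number of samples needed.

Tan, Anandkumar and Willsky [1] studied this question for Gaussian trees. They computed the error exponent of the Chow–Liu algorithm [2] and showed, in a very noisy regime, that the star is the hardest tree to learn. Under a bound on the correlations, they showed that the chain is the easiest. Their explanation is geometric: trees that pack their nodes into a small diameter are hard. In their analysis the graph is a fixed tree, and the number of samples $n$ tends to infinity.

We consider the opposite limit, in which $n$ is fixed and the number of variables $d$ is unbounded, and we allow arbitrary loops. The empirical covariance matrix then has rank at most $n$, and its errors do not vanish. Three questions arise. (i) Can the Markov property alone make the covariance learnable? (ii) Which geometric quantity determines the number of samples? (iii) Which structures are extremal?

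### A. Summary of Main Results

We work with free fields, the Gaussian models whose precision matrix is a weighted graph Laplacian. The variance $R(u,v)$ of $x_u-x_v$ is a metric, the effective resistance, and it determines the covariance. Suppose that this metric has dimension at most $D$ and that all edges are short in it. Our main result (Corollary 9) is the following.

> All resistances, and hence all covariances, can be estimated with uniformly vanishing error if and only if $n\ge 4D$.

The learner is given neither the graph, nor its weights, nor any spatial coordinates. The converse uses only trees (Theorem 8).

The main difficulty comes from loops. On a tree, a resistance is a sum along a path, so errors on the edges can average out. With loops, it is a nonlinear function of all the weights, and no individual weight can be estimated consistently.

We proceed in two steps. First, we build a network that is correct only up to a constant factor (Theorem 4). Then one sample removes this factor (Theorem 2). The second step uses a statistic that is bounded below through Dirichlet's principle and above through Thomson's principle. Its max–min value over short lists of potentials and flows gives the resistance.

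### B. Related Work

Optimal sample sizes for exact structure recovery grow as $\log d$, both for Gaussian trees [3] and for Gaussian models of bounded degree [4]. All pairwise correlations of a tree Ising model can be learned to accuracy $\epsilon$ from $O(\epsilon^{-2}\log d)$ samples [5]. The same number suffices for all resistances of a network, by the random projection argument in [6]. These bounds diverge as $d\to\infty$ or $\epsilon\to0$.

The closest earlier result is due to Croydon [7]. He showed that the continuum random tree is determined by its Brownian image in eight or more dimensions. He first proves that the embedding is injective, and then measures the unique arc between two points. We also begin with injectivity, but the second step is unavailable when there are loops.

The number $4D$ is familiar as a threshold for injectivity, for Brownian motion [8] and for generic projections [9]. Our treatment of $n=4D$ adapts Talagrand's covering method [10]; see also [11]. Estimation from one realization of a field is known for smooth parameters on a known Euclidean domain, for example in [12].

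Several other tools are borrowed. Our statistic is modeled on the circle averages of the planar free field [13]. The lists come from the energy increment argument behind regularity lemmas [14]. The approximate network is a Mapper graph [15]. Lemma 1 is of a type that is standard for strongly recurrent graphs [16].

### C. Paper Outline

Section II states the problem. Section III treats estimation from one sample when an approximate network is given, and Section IV constructs such a network. Section V combines the two steps. Section VI gives the converse and the extremal structures. The longer proofs are in the appendices.

## II. Preliminaries and Problem Statement

### A. Gaussian Free Fields

A *network* $G$ is a connected graph on $V=\{1,\dots,d\}$ with edge weights $c_e>0$. For $f:V\to\mathbb R$ and an edge $e=(a,b)$, let $\nabla_ef=f(b)-f(a)$. The *energy* of $f$ is
$$\mathcal E(f)=\sum_e c_e(\nabla_ef)^2 .$$
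We write $\mathcal E_S(f)$ for the sum over edges with both ends in $S$.

The *free field* $x$ has $x_1=0$ and density proportional to $e^{-\mathcal E(x)/2}$. It is Markov on $G$. With $R(u,v)=\operatorname{Var}(x_u-x_v)$, its covariance is
$$\Sigma(u,v)=\tfrac12\big[R(1,u)+R(1,v)-R(u,v)\big].$$

Each unit-variance tree model of [1] becomes a free field on the same tree under the change of variables $x_v\mapsto x_v/\rho_{1,v}-x_1$, where $\rho_{1,v}$ is the correlation of $x_1$ and $x_v$. We assume that the data are observed on the free field scale.

### B. Potentials and Flows

We recall some facts about electrical networks [17]. The function $R$ is a metric. Balls $B(a,\ell)$ are closed, and they and diameters refer to $R$. Dirichlet's principle states that
$$|f(u)-f(v)|^2\le R(u,v)\,\mathcal E(f),\tag{1}$$
with equality for some nonconstant $f$.

A *charge* is a vector $\mu\in\mathbb R^V$ with zero sum. Its *potential* is $f_\mu(v)=\operatorname{Cov}(\langle\mu,x\rangle,x_v)$, and
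$$\|\mu\|_*^2:=\operatorname{Var}\langle\mu,x\rangle=\mathcal E(f_\mu)=\sup_f\frac{\langle\mu,f\rangle^2}{\mathcal E(f)}.$$
Up to constants, the potentials of charges supported on $S$ are exactly the least-energy extensions of functions on $S$.

A *flow* $\theta$ is an antisymmetric function on edges, with $\|\theta\|^2=\sum_e\theta_e^2/c_e$. Define
$$\theta(g\,dh)=\sum_e\theta_e\,\bar g_e\,\nabla_eh,$$
where $\bar g_e$ is the average of $g$ over the ends of $e$. A *unit flow* from $u$ to $v$ satisfies $\theta(dh)=h(v)-h(u)$ for all $h$.

The *current* $\theta_\mu=c\nabla f_\mu$ satisfies $\theta_\mu(dh)=\langle\mu,h\rangle$ and $\|\theta_\mu\|=\|\mu\|_*$. In particular, the unit current from $u$ to $v$ has squared norm $R(u,v)$. By Thomson's principle, no unit flow has smaller norm.

We shall use
$$|f_\mu(u)-f_\mu(v)|\le\|\mu\|_1R(u,v),\qquad \mathcal E_S(f_\mu)\le\|\mu\|_1^2\operatorname{diam}S.\tag{2}$$
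For the first bound, note that $f_\mu(u)-f_\mu(v)=\langle\mu,f_{\delta_u-\delta_v}\rangle$, and that $f_{\delta_u-\delta_v}$ has oscillation $R(u,v)$ by the maximum principle. For the second, integrate over the range of $f_\mu$ on $S$: the total current across any level is at most $\|\mu\|_1$.

The Cauchy–Schwarz inequality gives
$$\Big|\sum_i\theta(g_i\,dh_i)\Big|\le\|\theta\|\,\Big\|\sum_i|g_i|\Big\|_\infty\Big(\sum_i\mathcal E(h_i)\Big)^{1/2}.\tag{3}$$
Since $\theta(g\,dh)+\theta(h\,dg)=\theta(d(gh))$, every unit flow also satisfies
$$|\theta(g\,dh)|\le\|h\|_\infty\big(2\|g\|_\infty+\|\theta\|\,\mathcal E(g)^{1/2}\big).\tag{4}$$

### C. Problem Statement

**Definition 1 (Networks of Dimension $D$).** For $D,A\ge1$ and $r>0$, the class $\mathcal G(D,A,r)$ consists of all networks, of any size, such that:

1. $\operatorname{diam}V\le1$;
2. for $0<s\le\ell$, each ball of radius $\ell$ can be covered by at most $A(\ell/s)^D$ balls of radius $s$;
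3. $R(a,b)\le r$ for every edge $(a,b)$.

The first condition fixes the units, and the second bounds the Assouad dimension. The third is needed because the resistance of one long bridge cannot be estimated consistently from a fixed number of samples.

Given $n$ i.i.d. samples, let $\mathbf X_v\in\mathbb R^n$ collect the values at $v$. Vectors are measured in the maximum norm $|\cdot|$. The minimax error probability is
$$P_n(\epsilon,r)=\inf_{\widehat R}\ \sup_{G\in\mathcal G(D,A,r)}\mathbb P\Big(\max_{u,v}|\widehat R(u,v)-R(u,v)|>\epsilon\Big),$$
where estimators may be randomized. We say that *$n$ samples suffice* if $P_n(\epsilon,r)\to0$ as $r\to0$, for every $\epsilon>0$.

Positive constants $C,c$ depend only on $n,D,A$ unless stated otherwise. An *$s$-net* of a set is a maximal subset with pairwise distances greater than $s$.

Fix a ball of radius $\ell$ and let $s\le\ell$. Cover the ball by balls of radius $s$, and apply Dudley's bound and Gaussian concentration [18] to their doubles. This gives
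$$\mathbb P\big(|\mathbf X_y-\mathbf X_z|>\lambda\sqrt s\text{ for some }y,z\text{ in the ball with }R(y,z)\le s\big)\le C(\ell/s)^De^{-c\lambda^2}.\tag{5}$$
The same bound holds for any centered Gaussian field with smaller increment variances.

**Lemma 1 (Local Geometry).** *There is $\Lambda=\Lambda(D,A)\ge3$ such that the following hold for $G\in\mathcal G(D,A,r)$, $a\in V$ and $\ell\ge r$.*

*(a) Some $\eta:V\to[0,1]$ equals $1$ on $B(a,\ell)$, vanishes off $B(a,2\ell)$, and has $\mathcal E(\eta)\le C/\ell$.*

*(b) If $y\in B(a,\ell)$, then $|f(y)-f(a)|^2\le4\ell\,\mathcal E_{B(a,\Lambda\ell)}(f)$ for all $f$. Moreover, a path inside $B(a,\Lambda\ell)$ joins $a$ to $y$.*

*(c) Every $f$ agrees on $B(a,\ell)$ with a function of energy at most $C\mathcal E_{B(a,\Lambda\ell)}(f)$.*

*(d) If the points in the support of a charge $\mu$ are more than $2\ell$ apart, then $\|\mu\|_\infty\le C\ell^{-1/2}\|\mu\|_*$.*

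*Proof:* See Appendix A. ∎

## III. Estimation from One Sample

### A. Surrogate Networks

Let $G'$ be a network whose nodes, called *clusters*, are labeled nonempty subsets of $V$ that cover $V$. Primes mark objects on $G'$. Functions on the two networks are compared by
$$\operatorname{dist}(f,f')=\max_\alpha\max_{v\in\alpha}|f(v)-f'(\alpha)|.$$
We write $f^\flat(\alpha)$ for the value of $f$ at the first vertex of $\alpha$.

**Definition 2 (Surrogate).** For $L\ge3$, the network $G'$ is an *$(L,\zeta)$-surrogate* for $G$ if the following hold.

- **(S1)** If $\mathcal E(f)\le1$, then some $f'$ has $\mathcal E'(f')\le L$ and $\operatorname{dist}(f,f')\le\zeta$.
- **(S2)** If $\mathcal E'(f')\le1$, then some $f$ has $\mathcal E(f)\le L$ and $\operatorname{dist}(f,f')\le\zeta$. Also, $|\nabla_ef'|\le\zeta$ on every edge of $G'$.
- **(S3)** Let $u\in\alpha$ and $v\in\beta$, and let $\theta$ be the unit current from $u$ to $v$. There is a unit flow $\theta'$ from $\alpha$ to $\beta$ with $\|\theta'\|^2\le L$ such that
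$$|\theta'(g'dh')-\theta(g\,dh)|\le L\big(\zeta+\operatorname{dist}(g,g')+\operatorname{dist}(h,h')\big)$$
whenever $g,h,g',h'$ all have maximum norm and energy at most $1$.

Let $R'$ be the resistance in $G'$. By (S1) and (S2), for $u\in\alpha$ and $v\in\beta$,
$$\sqrt{R(u,v)}\le\sqrt{LR'(\alpha,\beta)}+2\zeta,\qquad\sqrt{R'(\alpha,\beta)}\le\sqrt{LR(u,v)}+2\zeta.\tag{6}$$
A surrogate may therefore misstate resistances by a factor of $L$.

### B. Removing the Constant Factor

Let $Y$ be one sample. Let $\theta'$ be a unit flow from $\alpha$ to $\beta$, and let $f'(\alpha)=0$ and $f'(\beta)=1$. For $1\le i\le m$, let $\psi_i$ be the trapezoidal function with support $[(i-1)/m,i/m]$, height $1$ and slopes $\pm m/\epsilon$. Its integral is $(1-\epsilon)/m$. Define
$$S_m(f',\theta')=\sqrt{\frac{\pi}{2m}}\ \sum_{i=1}^m\big|\theta'\big(\psi_i(f')\,dY^\flat\big)\big|.\tag{7}$$
Each term measures the change of the sample across one slice of $f'$, averaged according to the flow.

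**Theorem 2 (One Sample Corrects a Surrogate).** *For all $D,A,L,\epsilon,\delta$ there are $\zeta>0$ and an estimator with the following property. Given an $(L,\zeta)$-surrogate for $G\in\mathcal G(D,A,r)$ and one independent sample, it achieves $\max|\widehat R-R|\le\epsilon$ with probability at least $1-\delta$.*

*Proof (Idea):* If $\theta'$ imitates the true current, then $\mathbb ES_m$ is at most about $\sqrt R$ for every $f'$. If $f'$ imitates the true potential, then $\mathbb ES_m$ is at least about $\sqrt R$ for every $\theta'$. We take a max–min over lists that contain both imitations and are short enough for a union bound. The full proof is in Appendix B. ∎

**Corollary 3 (Weights Known up to a Factor).** *Fix $L$. If the learner knows the graph and weights $c'_e$ with $c_e/L\le c'_e\le Lc_e$, then one sample suffices, whatever the value of $D$.*

*Proof:* We may assume $L\ge3$. Take singleton clusters, the weights $c'$, and $\theta'=\theta$. By (1), (3) and (4), this is an $(L,\sqrt{Lr})$-surrogate. ∎

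The ratios $c_e/c'_e$ may vary arbitrarily from edge to edge. No smoothness or stationarity is assumed.

## IV. Constructing a Surrogate

Let $X_v\in\mathbb R^{n-1}$ collect the first $n-1$ samples. Fix $s>0$ and put $t=\sqrt s$.

**Definition 3 (Cluster Network).** Let $H$ be a graph on $V$ and let $\rho\in[2,4]$. For $z\in t\mathbb Z^{n-1}$, consider the set $\{v:|X_v-z|\le t\}$. Call two of its vertices equivalent if they are joined by a path in $H$ on which $|X-z|\le\rho t$. The clusters of $\mathsf M(H,\rho)$ are the equivalence classes, labeled by $z$. Distinct clusters that intersect are joined by an edge of weight $1/s$.

This construction uses only connectivity in $H$, and no weights.

**Theorem 4 (The Cluster Network Is a Surrogate).** *Let $n-1>2D$. There is $L=L(n,D,A)$ with the following property. For all $\zeta,\delta>0$, all sufficiently small $s$, and all $G\in\mathcal G(D,A,s^2)$, with probability at least $1-\delta$, every $\mathsf M(G,\rho)$ with $\rho\in[2,4]$ is an $(L,\zeta)$-surrogate for $G$ with at most $s^{-D-1}$ clusters.*

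*Proof (Idea):* A typical cluster resembles a ball of radius $s$. Atypical clusters are rare and weakly dependent, so they alter energies by a bounded factor. The full proof is in Appendix C. ∎

## V. Learning an Unknown Network

Theorem 4 refers to the unknown graph. The next lemma lets us replace it by a graph computed from the data.

**Lemma 5 (Separation).** *Let $n\ge4D$. For all $\epsilon,\delta>0$ there is $t_0>0$ such that, for every $r$ and $G\in\mathcal G(D,A,r)$,*
$$\mathbb P\big(|\mathbf X_u-\mathbf X_v|\le t_0\text{ for some }u,v\text{ with }R(u,v)\ge\epsilon\big)\le\delta .$$

*Proof:* See Appendix D. ∎

**Theorem 6 (Achievability).** *If $n\ge4D$, then $n$ samples suffice.*

*Proof:* Let $\widehat G$ join $u$ and $v$ when $|\mathbf X_u-\mathbf X_v|\le t_0$. Draw $\rho$ uniformly from $[2,3]$. The estimator applies Theorem 2 to $\mathsf M(\widehat G,\rho)$ and the last sample $Y$. Since $\widehat G$ depends on $Y$, this needs justification.

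Fix $\epsilon$ and $\delta<1$. We have $n-1>2D$. Take $L$ from Theorem 4, then $\zeta$ from Theorem 2, and then $s<1$ from Theorem 4. Put $\tau=\delta s^{D+1}$. Using (5) and Lemma 5, choose $\ell$, then $t_0$, and then any sufficiently small $r\le\min(\ell,s^2)$, so that each of the following has probability at least $1-\delta$:

- $|X_y-X_z|\le\tau t$ whenever $R(y,z)\le\Lambda\ell$;
- every edge of $\widehat G$ has $R\le\ell$;
- every edge of $G$ is an edge of $\widehat G$.

Assume these events and the event in Theorem 4. By Lemma 1(b), an edge $(y,z)$ of $\widehat G$ can be replaced by a path in $G$ on which $|X-X_y|\le\tau t$. Hence the partitions defining $\mathsf M(\widehat G,\rho)$ lie between those defining $\mathsf M(G,\rho)$ and $\mathsf M(G,\rho+\tau)$.

The number of clusters of $\mathsf M(G,\cdot)$ is nonincreasing, so it has at most $s^{-D-1}$ jumps. With probability at least $1-\delta$, none lies in $[\rho,\rho+\tau]$. In that case $\mathsf M(\widehat G,\rho)=\mathsf M(G,\rho)$ exactly.

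The network $\mathsf M(G,\rho)$ is independent of $Y$, so Theorem 2 applies to it. The total failure probability is at most $6\delta$. ∎

The estimate also gives the graphical structure at every fixed resolution. The differences of a free field on a subset form a free field on that subset, whose network is the Schur complement of $G$.

**Corollary 7 (Marginal Graphical Models).** *Let $n\ge4D$ and fix $\sigma>0$. As $r\to0$, the weights of the marginal network can be estimated consistently, simultaneously for all subsets whose points are at least $\sigma$ apart.*

*Proof:* Such subsets have bounded size. By Lemma 1(d), the covariance matrix of the differences from one of their points has eigenvalues bounded away from zero. Inversion is uniformly continuous on such matrices. ∎

## VI. Extremal Structures for Learning

**Theorem 8 (Converse for Trees).** *Let $n<4D$ and $A\ge A_0(D)$. There is $\epsilon>0$ such that $\liminf_{r\to0}P_n(\epsilon,r)>0$, even if the class is restricted to trees.*

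*Proof (Idea):* Two known trees are joined by one unknown edge. With probability bounded away from zero, their images in $\mathbb R^n$ also meet at a second place, which is an equally plausible location for the edge. The full proof is in Appendix E. ∎

Theorems 6 and 8 together give the main result.

**Corollary 9 (Exact Sample Complexity).** *For $D\ge1$ and $A\ge A_0(D)$, the least number of samples that suffices is $\lceil4D\rceil$. This holds both for all networks in $\mathcal G(D,A,r)$ and for the trees among them.*

Trees are therefore hardest structures in each dimension. At the other extreme, a network whose diameter stays bounded below as $r\to0$ contains a path that crosses all intermediate distances, so its dimension cannot be below $1$. The chain attains this value. Four samples suffice for chains, cycles and strips of bounded width with comparable weights.

For an example with loops at all scales, take the Sierpiński gasket graphs with comparable weights. They have $D=\log3/\log(5/3)\approx2.15$ [19], so nine samples suffice.

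These conclusions give a quantitative form of the geometric explanation in [1]. Each additional unit of dimension costs four samples.

## VII. Conclusion

For free fields with short edges, the resistance dimension determines the sample complexity exactly, and the worst case is attained by trees.

The result is a consistency statement. The value of $r$ that our proof requires is extremely small in terms of $\epsilon$, and we claim no practical rate. Large Euclidean grids in two or more dimensions do not satisfy Definition 1 with fixed constants. Optimal rates, and a version for data standardized to unit variance, are not settled here.

## Appendix A: Proof of Lemma 1

(a) Take $(\ell/10)$-nets of $B(a,\ell)$ and of the annulus $B(a,3\ell)\setminus B(a,2\ell)$. Each has at most $C$ points. If the annulus is empty, then $V=B(a,2\ell)$ and $\eta=1$ works.

Otherwise, for $p$ in the first net and $q$ in the second, let $\phi_{pq}$ be the potential normalized by $\phi_{pq}(p)=1$ and $\phi_{pq}(q)=0$. Its energy is at most $1/\ell$, and it is $(2/\ell)$-Lipschitz by (2). Truncate $\max_p\min_q(3\phi_{pq}-1)$ to $[0,1]$. The result equals $1$ on the ball, vanishes on the annulus, and has energy at most $C/\ell$. No edge jumps over the annulus, so setting it to zero off $B(a,2\ell)$ does not increase its energy.

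(b) Let $\Delta=|f(y)-f(a)|$ and $g=\min(|f-f(a)|,\Delta)$. Take $\eta$ from (a) at radius $\Lambda\ell/3$. By (1),
$$\Delta^2\le\ell\,\mathcal E(g\eta)\le2\ell\,\mathcal E_{B(a,\Lambda\ell)}(f)+C\Delta^2/\Lambda .$$
Choose $\Lambda\ge2C$. To obtain the path, apply the inequality to the indicator of the component of $a$ in $B(a,\Lambda\ell)$.

(c) Truncate $f-f(a)$ to its range on $B(a,\ell)$, multiply by $\eta$ from (a), and add $f(a)$. Part (b) bounds this range, and the energy is estimated as above.

(d) For $a$ in the support, $|\mu(a)|=|\langle\mu,\eta\rangle|\le\|\mu\|_*\mathcal E(\eta)^{1/2}$. ∎

## Appendix B: Proof of Theorem 2

We may assume $\epsilon<1/4$, and it is enough to obtain error $18\epsilon$. Constants here may depend on $L,\epsilon,\delta$. The parameter $\zeta$ is chosen last. By (6), for fixed $\sigma$ and small $\zeta$, every $\sigma$-net for $R'$ has at most $C\sigma^{-D}$ clusters.

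Let $U_1$ be a $\sigma_1$-net for $R'$, where $\sigma_1=\epsilon^2/L$. In the metric $\sqrt R$, every vertex is within $2\epsilon$ of the first vertex of the nearest member of $U_1$ to a cluster containing it. So fix distinct $\alpha,\beta\in U_1$, with first vertices $u,v$, and write $R=R(u,v)$. It suffices to estimate $\sqrt R$ within $5\epsilon$, with failure probability $\delta_1=\delta/C$. A union bound then gives all square roots within $9\epsilon$. Truncating to $[0,1]$ and squaring gives the theorem.

**Step 1: Mean and variance.** Put $L_1=4L/\epsilon^2$. A function $f'$ is *admissible* if $f'(\alpha)=0$, $f'(\beta)=1$ and $\mathcal E'(f')\le L_1$. A flow $\theta'$ is *admissible* if it is a unit flow from $\alpha$ to $\beta$ with $\|\theta'\|^2\le L$.

For an admissible pair, put $g_i'=\psi_i(f')$, and define charges on $V$ by $\langle\mu_i,h\rangle=\theta'(g'_i\,dh^\flat)$. Then
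$$\mathbb ES_m=m^{-1/2}\sum_i\|\mu_i\|_*.\tag{8}$$
By (4), for all $h$ and $h'$,
$$|\langle\mu_i,h\rangle-\theta'(g_i'\,dh')|\le Cm\operatorname{dist}(h,h').\tag{9}$$

Suppose $\mathcal E(h)\le1$. Use (S1) and (9), and apply (3) to the single function $\sum_i\pm g_i'$. This gives $\sum_i|\langle\mu_i,h\rangle|\le L+Cm^2\zeta\le2L$. The sample $Y$ is a standard Gaussian vector for the norm $\mathcal E^{1/2}$. The Gaussian Poincaré inequality therefore gives
$$\operatorname{Var}S_m\le2\pi L^2/m.\tag{10}$$

**Step 2: The estimator.** Put $\kappa=\epsilon/\sqrt L$, and fix an odd $J>2(L+L_1)/\kappa^2$. We use nested $\sigma_k$-nets $U_1\subset\dots\subset U_{J+1}$ for $R'$.

For a function $h'$, let $P_kh'$ be the least-energy function that agrees with $h'$ on $U_k$. The difference vanishes on $U_k$ and has energy at most $\mathcal E'(h')$. Hence
$$\|h'-P_kh'\|_\infty\le(\sigma_k\mathcal E'(h'))^{1/2}.\tag{11}$$
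Let $\mathcal V_k$ be the range of $P_k$, which has dimension $|U_k|$.

For a unit flow $\theta'$ from $\alpha$ to $\beta$, let $Q_k\theta'$ be the least-norm such flow that agrees with $\theta'$ on all $g'dh'$ with $g',h'\in\mathcal V_k$. The range of $Q_k$ is an affine space of dimension at most $|U_k|^2$.

Both maps preserve admissibility. Let $\mathcal F_k$ and $\Theta_k$ be $\kappa$-nets, in the energy norms, of the images of the admissible functions and flows. Their sizes are bounded in terms of $\sigma_k$.

By (10), we can choose $m_k$, depending only on $\sigma_k$ and the fixed constants, so that with probability $1-\delta_1/J$ every $S_{m_k}$ on $\mathcal F_k\times\Theta_k$ is within $\epsilon$ of its mean. We then choose $\sigma_{k+1}$ small in terms of $m_k$. The estimate of $\sqrt R$ is the median of
$$T_k=\max_{f'\in\mathcal F_k}\ \min_{\theta'\in\Theta_k}S_{m_k}(f',\theta'),\qquad1\le k\le J,$$
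where $T_k=0$ if $\mathcal F_k$ is empty.

Below, $m=m_k$. The symbol $o(1)$ denotes a term that tends to zero uniformly as $\sigma_{k+1},\zeta\to0$ with $m$ fixed.

**Step 3: Most levels are good.** Let $\theta^*$ be the flow given by (S3). If $\sqrt R\ge\epsilon$, let $\phi$ be the potential with $\phi(u)=0$ and $\phi(v)=1$, so that $\mathcal E(\phi)=1/R$. By (S1) and an affine normalization, there is an admissible $f^*$ with $\operatorname{dist}(\phi,f^*)\le C\zeta$.

Call $k$ *good* if
$$\|Q_{k+1}\theta^*-Q_k\theta^*\|\le\kappa\quad\text{and}\quad\mathcal E'(P_{k+1}f^*-P_kf^*)\le\kappa^2 .$$
The second condition is omitted when $\sqrt R<\epsilon$. The constraint sets are nested affine spaces, so by Pythagoras the squared increments sum to at most $L$ and $L_1$ respectively. More than half the levels are therefore good. Fix a good level $k$.

**Step 4: Upper bound.** Choose $\theta'\in\Theta_k$ within $2\kappa$ of $Q_{k+1}\theta^*$, and let $f'$ be any admissible function. By (8), there are $h_i$ with $h_i(u)=0$ and $\mathcal E(h_i)\le1/m$ such that $\mathbb ES_m=\sum_i\langle\mu_i,h_i\rangle$.

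By (S1) and (11), there are $h'_i\in\mathcal V_{k+1}$ with $\mathcal E'(h_i')\le L/m$ and $\operatorname{dist}(h_i,h'_i)=o(1)$. From (9) and (3),
$$\mathbb ES_m=\sum_i\theta'(g_i'\,dh_i')+o(1)\le\sum_i(Q_{k+1}\theta^*)(g'_i\,dh'_i)+2\epsilon+o(1).$$
By (11) and (3), replacing $g_i'$ with $P_{k+1}g'_i$ changes these pairings by $o(1)$, for any admissible flow. After this replacement, $Q_{k+1}\theta^*$ and $\theta^*$ give equal values. So the last sum equals $\sum_i\theta^*(g_i'\,dh_i')+o(1)$.

By (S2), some $f$ has $\mathcal E(f)\le LL_1$ and $\operatorname{dist}(f,f')=o(1)$. Let $\theta$ be the unit current from $u$ to $v$. After rescaling the functions, (S3) gives
$$\theta^*(g_i'\,dh_i')=\theta(\psi_i(f)\,dh_i)+o(1).$$
Finally, (3) gives $\sum_i\theta(\psi_i(f)\,dh_i)\le\|\theta\|=\sqrt R$. Thus $\mathbb ES_m\le\sqrt R+3\epsilon$ for every $f'\in\mathcal F_k$, and $T_k\le\sqrt R+4\epsilon$.

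**Step 5: Lower bound.** Since $T_k\ge0$, we may assume $\sqrt R\ge\epsilon$. Choose $f'\in\mathcal F_k$ within $2\kappa$ of $P_{k+1}f^*$. Apply (S2) to $f'-P_{k+1}f^*$, and add the resulting function to $\phi$. Using (11) and $R\le1$, we obtain $f$ with
$$\operatorname{dist}(f,f')=o(1),\qquad\mathcal E(f)^{1/2}\le R^{-1/2}+2\epsilon\le(1+2\epsilon)R^{-1/2}.$$

Let $\theta'$ be any admissible flow. Let $\tau_i$ denote truncation to $[(i-1)/m,i/m]$, and let $\Psi_i$ be a primitive of $\psi_i$. On each edge, $\overline{\psi_i(f')}\,\nabla\tau_i(f')$ differs from $\nabla\Psi_i(f')$ by at most $(m/\epsilon)(\nabla f')^2$. Also $\max|\nabla f'|=o(1)$ by (S2), and $\sum_e|\theta'_e\nabla_ef'|\le\sqrt{LL_1}$. Hence, by (9),
$$\langle\mu_i,\tau_i(f)\rangle=\theta'(d\Psi_i(f'))+o(1)=\frac{1-\epsilon}m+o(1)\ge\frac{1-2\epsilon}m .$$

We have $\sum_i\mathcal E(\tau_i(f))\le\mathcal E(f)$. By (8) and Jensen's inequality,
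$$\mathbb ES_m\ge\frac{1-2\epsilon}{m^{3/2}}\sum_i\mathcal E(\tau_i(f))^{-1/2}\ge\frac{1-2\epsilon}{\mathcal E(f)^{1/2}}\ge(1-4\epsilon)\sqrt R .$$
Thus $T_k\ge\sqrt R-5\epsilon$. With probability $1-\delta_1$, every good level is accurate to $5\epsilon$, and so is the median. ∎

## Appendix C: Proof of Theorem 4

Fix a small $\sigma$, and then take $s$ much smaller. Let $V_\sigma\subset V_s$ be a $\sigma$-net and an $s$-net of $V$. The constants $C$ below depend on neither $\sigma$ nor $s$.

For $a\in V_s$, write $B_a=B(a,5\Lambda s)$. Let $K$ range over the powers of two that are at least $20\Lambda$, and let $K_0$ be the smallest. Define $\mathcal B(a,K)$ as the event that at least one of the following occurs:

1. some $y,z\in B(a,10\Lambda s)$ have $R(y,z)\le s/K$ and $|X_y-X_z|>t/2$;
2. some path in $G$ from $B_a$ to the complement of $B(a,Ks)$ has an image under $X$ of diameter at most $8t$.

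This event depends only on the differences of $X$ within $B(a,2Ks)$. Let $K_a$ be the least $K$ for which it does not occur.

**Lemma 10 (Bad Events Are Rare).** *For every $q$, we have $\mathbb P(\mathcal B(a,K))\le C_qK^{-q}$.*

*Proof:* By (5), the first alternative has probability at most $CK^De^{-cK}$.

For the second, fix $j$ and let $K\ge16j$. The path passes within distance $s$ of points $y_0,\dots,y_j\in V_s$ with
$$\big|R(a,y_i)-(\tfrac12+\tfrac i{2j})Ks\big|\le2s .$$
These points are at least $Ks/(4j)$ apart, and there are at most $C_jK^{D(j+1)}$ choices for them.

By (5), outside an event of probability $CK^De^{-c\log^2K}$, all the $X_{y_i}$ must then lie within $Ct\log K$ of $X_{y_0}$. By Lemma 1(d), the covariance matrix of $(x_{y_i}-x_{y_0})_{i=1}^j$ is at least $c_jKs\,I$. Each choice therefore has probability at most $C_j(K^{-1/2}\log K)^{(n-1)j}$. Since $n-1>2D$, taking $j$ large proves the claim. ∎

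Define
$$\Phi(f)=\sum_{a\in V_s}K_a^{3D}\,\mathcal E_{B(a,\Lambda K_as)}(f).$$

**Lemma 11 (Weighted Energy).** *Fix $M$, and let $\mu$ be a deterministic charge with $\|\mu\|_1\le M$. Except with probability smaller than every power of $s$,*
$$\max_aK_a\le s^{-1/(16D)}\quad\text{and}\quad\Phi(f_\mu)\le C\|\mu\|_*^2+\sqrt s .$$
*The constant $C$ does not depend on $M$.*

*Proof:* The first bound follows from Lemma 10 and $|V_s|\le Cs^{-D}$.

For the second we use the Gaussian Brascamp–Lieb inequality [20, Theorem 1]. It states that if $\xi$ is standard Gaussian and orthogonal projections $\Pi_a$ satisfy $\sum_a\Pi_a\le pI$, then for nonnegative $F_a$,
$$\mathbb E\prod_aF_a(\Pi_a\xi)\le\prod_a\big(\mathbb EF_a(\Pi_a\xi)^p\big)^{1/p}.$$

Fix $K\le s^{-1/(16D)}$. On functions modulo constants, let $\Pi_a$ be least-energy extension from $B(a,2Ks)$, applied to each sample. By Lemma 1(c) and the covering condition, we may take $p=CK^D$.

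Put $w_a=\mathcal E_{B(a,2\Lambda Ks)}(f_\mu)$. Then $\sum_aw_a\le CK^D\|\mu\|_*^2$, and (2) gives $w_a\le\bar w:=CM^2Ks$. Let $W_K=\sum_aw_a\mathbf 1_{\mathcal B(a,K)}$ and $\lambda=1/(p\bar w)$. Since $e^y-1\le2y$ on $[0,1]$, the inequality above gives $\mathbb Ee^{\lambda W_K}\le e^{2\lambda\mathbb EW_K}$. Therefore
$$\mathbb P\big(W_K>2\mathbb EW_K+s^{3/4}\big)\le\exp(-cM^{-2}s^{-1/8}).$$

If $K_a>K_0$, then $\mathcal B(a,K_a/2)$ occurs. Hence, when the first bound holds,
$$\Phi(f_\mu)\le C\|\mu\|_*^2+\sum_{K\le s^{-1/(16D)}}(2K)^{3D}W_K .$$
By Lemma 10, the means contribute at most $C\|\mu\|_*^2$. The remaining terms total at most $Cs^{9/16}\le\sqrt s$. ∎

Apply Lemma 11 to the charges $\delta_b-\delta_a$ with $a,b\in V_s$. Apply it also to a $\frac12$-net of the sphere $\|\mu\|_*=1$ in the space of charges on $V_\sigma$. By Lemma 1(d), these have $\|\mu\|_1\le M(\sigma)$. For small $s$, all the conclusions hold together with probability $1-\delta$.

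The rest of the proof is deterministic and applies to every $\rho\in[2,4]$.

**Step 1: The clusters.** Since the second alternative fails for $K_a$, every cluster that meets $B_a$ lies in $B(a,K_as)$.

At most $CK_a^D$ clusters meet $B_a$. To see this, cover $B_a$ by $CK_a^D$ balls of radius $s/(\Lambda K_a)\ge s^2$ with centers in $B_a$. By Lemma 1(b), each point of such a ball is joined to its center $y$ by a path on which $|X-X_y|\le t/2$. The ball thus meets at most one cluster for each label $z$, and at most $4^{n-1}$ labels occur. In particular, there are at most $s^{-D-1}$ clusters in all.

Let $\pi v$ be the cluster that contains $v$ and has label nearest to $X_v$. Along an edge of $G$, the field $X$ changes by at most $t/2$. So $\pi$ maps adjacent vertices to equal or adjacent clusters. Every cluster that contains $v$ equals or is adjacent to $\pi v$. The cluster network is therefore connected.

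Suppose $\mathcal E'(f')\le1$. Then $|\nabla f'|\le\sqrt s$. Along a simple path of clusters that meet $B_a$, the function $f'$ varies by at most $(CK_a^Ds)^{1/2}\le s^{1/4}$. By Lemma 1(b),
$$|f'(\alpha)-f'(\pi a)|\le s^{1/4}\quad\text{whenever }\alpha\text{ meets }B(a,2s).\tag{12}$$

**Step 2: Proof of (S1).** Two adjacent clusters share a vertex, so both meet some $B_a$. By Step 1 and Lemma 1(b),
$$\mathcal E'(f^\flat)\le C\sum_aK_a^{2D+1}\mathcal E_{B(a,\Lambda K_as)}(f)\le C\Phi(f).$$
The map $\mu\mapsto f_\mu^\flat$ is linear, and it is bounded on the $\frac12$-net. Hence $\mathcal E'(f_\mu^\flat)\le C\|\mu\|_*^2$ for all charges on $V_\sigma$.

Given $f$ with $\mathcal E(f)\le1$, let $g$ be its least-energy extension from $V_\sigma$. Then $\mathcal E'(g^\flat)\le C$. Clusters have diameter at most $\sqrt s$, so (1) gives $\operatorname{dist}(f,g^\flat)\le\sqrt\sigma+s^{1/4}$.

**Step 3: Transferring currents.** For $a\in V_s$, take $\eta_a$ from Lemma 1(a) at radius $s$, and put $\chi_a=\eta_a/\sum_b\eta_b$. These functions sum to $1$. By bounded overlap, $\mathcal E(\chi_a)\le C/s$. Define
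$$If'=\sum_af'(\pi a)\chi_a .$$
By (12), $\operatorname{dist}(If',f')\le s^{1/4}$ whenever $\mathcal E'(f')\le1$.

For a charge $\mu$ and an ordered pair $a,b\in V_s$, put
$$J_{ab}=\theta_\mu(\chi_a\,d\chi_b),\qquad\bar J_{ab}=\sum_e\big|\theta_{\mu,e}\,\bar\chi_{a,e}\,\nabla_e\chi_b\big| .$$
Both vanish unless $R(a,b)\le5s$. For such a pair, Lemma 1(b) gives a path from $a$ to $b$ in $B_a$. Erase the loops of its image under $\pi$, and let $\gamma_{ab}$ be the unit flow along the resulting path. Set
$$\theta'_\mu=\sum_{a,b}J_{ab}\gamma_{ab},$$
which is linear in $\mu$. Since $\sum_bJ_{ab}=0$ and $\sum_aJ_{ab}=\langle\mu,\chi_b\rangle$, we have
$$\theta_\mu'(dh')=\langle\mu,Ih'\rangle.\tag{13}$$

For an edge $e$ of the cluster network, let $\lambda_e$ be the sum of $\bar J_{ab}$ over the paths $\gamma_{ab}$ that use $e$. Let $E_a$ be the set of edges between clusters that meet $B_a$, and put $j_a=\sum_b\bar J_{ab}$.

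Cauchy–Schwarz gives $sj_a^2\le C\mathcal E_{B(a,3s)}(f_\mu)$. By Step 1, $|E_a|\le CK_a^{2D}$, and $E_a$ intersects at most $CK_a^D$ of the sets $E_b$. Using $2j_aj_b\le j_a^2+j_b^2$, we get
$$\|\theta'_\mu\|^2\le s\sum_e\lambda_e^2\le s\sum_{a,b}j_aj_b|E_a\cap E_b|\le Cs\sum_aK_a^{3D}j_a^2\le C\Phi(f_\mu).\tag{14}$$

**Step 4: Proof of (S2).** Let $\mathcal E'(f')\le1$, and let $f$ be the least-energy extension of $If'$ from $V_\sigma$. By (13), (14) and the $\frac12$-net argument, $|\langle\mu,If'\rangle|\le C\|\mu\|_*$ for all charges on $V_\sigma$. Hence $\mathcal E(f)\le C$.

For $a,b\in V_s$, (13) and (14) also give
$$|If'(a)-If'(b)|\le C\big(R(a,b)+\sqrt s\big)^{1/2}.$$
Given a vertex, choose $a\in V_s$ within $s$ of it and $b\in V_\sigma$ within $\sigma$ of $a$. Together with (12) and (1), the last bound yields $\operatorname{dist}(f,f')\le C(\sqrt\sigma+s^{1/4})$. The bound on $|\nabla f'|$ was shown in Step 1.

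**Step 5: Proof of (S3).** Choose $a_0,b_0\in V_s$ within $s$ of $u,v$ respectively, and let $\mu=\delta_{b_0}-\delta_{a_0}$. Then $\|\theta-\theta_\mu\|\le2\sqrt s$.

By (12) and (13), the functional $h'\mapsto h'(\beta)-h'(\alpha)-\theta'_\mu(dh')$ has norm at most $4s^{1/4}$. Adding a flow of at most this norm to $\theta'_\mu$ thus gives a unit flow $\theta'$ from $\alpha$ to $\beta$. By (14), $\|\theta'\|\le C$. By (3), it remains to compare $\theta'_\mu(g'dh')$ with $\theta_\mu(g\,dh)$.

From (14), $\sum_e\lambda_e|\nabla_eh'|\le C$. Replacing $g'$ along each $\gamma_{ab}$ by $g'(\pi a)$ therefore changes $\theta'_\mu(g'dh')$ by at most $Cs^{1/4}$. The result is
$$\sum_{a,b}J_{ab}\,g'(\pi a)\big(h'(\pi b)-h'(\pi a)\big)=\theta_\mu(Ig'\,dIh').$$

Next, $\nabla Ih'=\sum_{a,b}\bar\chi_a\nabla\chi_b\,(h'(\pi b)-h'(\pi a))$. It follows that
$$\sum_e|\theta_{\mu,e}\nabla_eIh'|\le\sum_e\lambda_e|\nabla_eh'|\le C.$$
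So replacing $Ig'$ by $g$ costs at most $C(s^{1/4}+\operatorname{dist}(g,g'))$. By (4), then replacing $Ih'$ by $h$ costs at most $3(s^{1/4}+\operatorname{dist}(h,h'))$.

All three conditions now hold with $L=C$ and $\zeta=C(\sqrt\sigma+s^{1/4})$. ∎

## Appendix D: Proof of Lemma 5

Increasing $D$ enlarges the class, so assume $n=4D$. Constants may depend on $\epsilon$. We choose parameters in the order
$$T,\quad H,\quad\eta,\quad J,\quad M,\quad k_1<\dots<k_J<K,$$
and set $t_0=2^{-K}$. Here $o(1)$ refers to the limit in which $k_1$ and all gaps between these levels tend to infinity. A *contact* is a pair $u,v$ as in the lemma.

**Boxes.** Take $4^{-k}$-nets of $V$ for $0\le k\le K$. Map each vertex to a nearest point of the finest net, and each net point to a nearest point of the preceding net. This defines nested partitions. There are at most $C2^{kn/2}$ cells of level $k$, and each lies in the ball of radius $2\cdot4^{-k}$ about its center.

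A *box* is a product of two cells of the same level that contains a pair with $R\ge\epsilon$. For a box of level at least $k_1$ with centers $a,b$, we have $R(a,b)\ge\epsilon/2$. So $Z=\mathbf X_a-\mathbf X_b$ has density at most $C$.

Write $\mathbf X=\mathbf X^\circ+\varphi Z$ with $\mathbf X^\circ$ independent of $Z$. By (2), the function $\varphi$ is $C$-Lipschitz. The field $\mathbf X^\circ$ satisfies (5).

**Calm boxes.** For a box of level $k=k_j$, fix $4^{-k-M}$-nets of its two balls. Call the box *calm* if, at every net point, $\mathbf X$ is within $\eta2^{-k}$ of its value at the corresponding center.

This event has probability at least some $p(\eta)>0$ that does not depend on $M$. Indeed, chain through nets of radii $4^{-k-i}$, and require each of the $C4^{iD}$ links at stage $i$ to have size at most $c\eta2^{-k-i/2}$. Šidák's inequality [21] states that symmetric slabs have joint Gaussian probability at least the product of their probabilities. For a standard normal $N$, it gives the lower bound
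$$\prod_{i\ge0}\mathbb P(|N|\le c\eta2^{i/2})^{C4^{iD}}>0 .$$

Whether a box and its ancestors are calm depends on a bounded number of rescaled increments. By (2), those of levels $k<k'$ have covariances $O(2^{k-k'})$, and their covariances with $Z$ are $O(2^{-k_1})$. Up to $o(1)$, the calm events are therefore independent, and are unaffected by conditioning on $Z=z$ with $|z|\le1$.

This error is uniform over networks and boxes. The covariance matrices range over a compact set, and a centered Gaussian variable, even a degenerate one, gives no mass to $\{\pm\eta\}$.

**Selected boxes.** Give each box a weight equal to $2^{-Kn}$ times the number of level-$K$ boxes inside it. The total weight at each level is at most $C$. A box of level $k$ is *heavy* if its weight is at least $2^{-kn}/H$. At each level, the other boxes have total weight at most $C/H$.

Among the levels $k_j$, *select* the maximal boxes that are both heavy and calm. They are disjoint, so
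$$\sum_j\ \sum_{Q\text{ of level }k_j}2^{-k_jn}\,\mathbb P(Q\text{ is selected})\le CH .$$

A contact in a selected box of level $k$ forces $|Z|\le C2^{-k}(\eta+O)$. Here $O$ is $2^k$ times the largest increment of $\mathbf X^\circ$ over distance $4^{-k-M}$ in the two balls. The contribution $C4^{-k}|Z|$ of $\varphi Z$ has been absorbed on the left.

The variable $O$ is independent of $Z$, and (5) gives $\mathbb EO^n\le\omega_M$ with $\omega_M\to0$. Separating the cases $O\le\eta$ and $O>\eta$, the probability that $Q$ is selected and contains a contact is at most
$$C2^{-kn}\big[\eta^n\,\mathbb P(Q\text{ is selected})+\omega_M+o(1)\big].$$
Summing over boxes gives
$$CH\eta^n+CJ(\omega_M+o(1)).\tag{15}$$

**Remaining contacts.** Any other contact lies in a level-$K$ box with no selected ancestor. It forces $|Z|\le C2^{-K}(1+O')$, where $O'$ is $2^K$ times the oscillation of $\mathbf X^\circ$ on the two balls. By (5), $O'$ has bounded moments. Separating the cases $O'>T$ and $O'\le T$, the probability for one box is at most
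$$C2^{-Kn}\Big[T^{-1}+T^n\sup_{|z|\le1}\mathbb P(\text{no ancestor is selected}\mid Z=z)\Big].$$
Outside a family of total weight $C/H$, every level-$K$ box has at least $J/2$ heavy ancestors among the levels $k_j$. Summing gives
$$C/T+CT^n\big(H^{-1}+(1-p(\eta))^{J/2}+o(1)\big).\tag{16}$$

Choosing the parameters in the stated order makes the sum of (15) and (16) less than $\delta$. ∎

## Appendix E: Proof of Theorem 8

**The building block.** We need a rooted tree of height at most $1/8$ that satisfies Definition 1 with a covering constant depending only on $D$. It must carry a probability measure $\nu$, supported at distance at least $c$ from the root, such that
$$\nu(B(u,\ell))\le C\ell^D\quad\text{for }\ell\ge r.\tag{17}$$

For $D=1$, take a finely and evenly subdivided path, and let $\nu$ be uniform on its outer half.

For $D>1$, put $\lambda=2^{-1/D}$. Take a binary tree whose branches at level $j\ge1$ have resistance $(1-\lambda)\lambda^j/8$. Stop at the first level with $\lambda^j\le r$, and subdivide the branches into edges of resistance at most $r$. The uniform measure on the leaves satisfies (17).

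To check the covering condition, let $s\le\ell$. A ball of radius $\ell$ meets at most three branches longer than $2\ell$. The rest of it lies in at most two subtrees that begin at a level $j$ with $\lambda^j\le C\ell$. Since $2\lambda>1$, each such subtree can be covered by
$$C+C\sum_{i\ge j:\ \lambda^i\ge s}2^{i-j}\lambda^i/s\le C(\ell/s)^D$$
sets of diameter $s$.

**Two priors.** Glue two copies $T_1,T_2$ of the block at a common root $o$. Glue two further copies $T_1',T_2'$ at a common root $o'$. Under prior $i\in\{1,2\}$, draw $u\in T_i$ and $v\in T_i'$ independently from $\nu$, and join them by an edge of resistance $r$. For small $r$, the resulting trees belong to $\mathcal G(D,A_0(D),r)$.

The distance between the supports of $\nu$ in $T_1$ and $T_1'$ equals $r$ under the first prior, and is at least $c$ under the second. An estimator with error below $c/3$ therefore distinguishes the priors.

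The data consist of the fields $\xi,\xi'$ on the two sides, measured from their roots, together with $W=\mathbf X_{o'}-\mathbf X_o$. The law of $(\xi,\xi')$ is the same under both priors. Given these fields, the density of $W$ under prior $i$ is
$$p_i(w)=\iint g_r(w-\xi_u+\xi'_v)\,d\nu(u)\,d\nu(v).$$
Here $g_r$ is the $\mathcal N(0,rI_n)$ density, and the integral is over $T_i\times T_i'$. For fixed $w$, the variables $p_1(w)$ and $p_2(w)$ are independent.

**Moments.** For $|w|\le1$, we have $\mathbb Ep_i(w)\ge c$.

Suppose that the paths from the root to $u$ and $u'$ share a segment of length $a$, and then have lengths $b\le b'$. The covariance matrix of one coordinate of $(\xi_u,\xi_{u'})$ has determinant
$$ab+ab'+bb'\ge\tfrac12(a+b)(b+b')\ge cR(u,u').$$
Determinants are superadditive on positive semidefinite matrices. For a $2\times2$ matrix, adding $rI$ increases the determinant by at least $r$ times the trace. Bounding a Gaussian density by its maximum and using (17), we get
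$$\mathbb Ep_i(w)^2\le C\int\big(r+R(u,u')+R(v,v')\big)^{-n/2}d\nu^{\otimes4}\le C\sum_{j\ge0}2^{-j(2D-n/2)}\le C,$$
since $n<4D$.

The Paley–Zygmund inequality and independence now give $\mathbb E\min(p_1(w),p_2(w))\ge c$ for $|w|\le1$. Integrating over $w$ shows that the two laws of the data have total variation distance at most $1-c$. Every test therefore errs with probability at least $c/2$ under one of the priors, uniformly for small $r$. ∎
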